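# The Exact Worst-Case Stability Region of Linearized Droop-Free Control for Islanded Microgrids of Any Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how much heterogeneity droop-free power sharing can tolerate. The model is the linearized lossless microgrid with connected, symmetric electrical and communication networks and positive local gains. Let $\kappa$ bound the relative condition number of the two network Laplacians, and let $\rho$ bound the ratio of the largest to the smallest product of capacity and gain. All such microgrids, of every size and topology, are stable if and only if

$$\zeta=1-\frac{(\sqrt\kappa-1)^2(\sqrt\rho-1)^2}{8\sqrt{\kappa\rho}}>0 .$$

The worst damping ratio is exactly $\max\{\zeta,-1\}$, and radial microgrids with a common gain come arbitrarily close to it. For $\zeta>0$, transient amplification is bounded independently of the number $N$ of nodes. When the communication weights match the line susceptances, the worst-case complex stability radius is found in closed form. Finally, for fixed $\kappa,\rho$ with $\zeta>0$, the relative asymmetry of communication weights that every $N$-node microgrid tolerates is shown to be of order exactly $1/N$.

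*Index Terms*—Droop-free control, power sharing, damping ratio, stability radius, asymmetric communication.

## I. INTRODUCTION

An islanded microgrid must divide its load among its distributed energy resources (DERs) while holding the nominal frequency. Droop-free control [1] does both through communication between neighbors. Each DER compares its loading with theirs and shifts its frequency accordingly.

Under active power consensus (APC), the DERs equalize their outputs. Under normalized active power consensus (NAPC), they share the load in proportion to capacity. Liu et al. [2] study an ordinary version, O-NAPC, with one common gain. They also study an amplifier-equipped version, A-NAPC, whose gains are inversely proportional to the capacities. They state that both are stable on all connected symmetric networks, examine margins and vulnerability numerically, and leave asymmetric communication and delays open.

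Their A-NAPC theorem is correct, but their O-NAPC theorem is not. Tucci et al. [3] had met the same matrix product in DC current sharing and given a numerical unstable example. They proved stability for equal ratings, and under a commutation condition whose main instance is communication weights exactly proportional to the line weights. Both conditions are equalities, which a real installation will rarely meet.

General results on matrix products do not fill this gap. A product of positive definite matrices can be a rotation [4], [5]. Small phase theorems [6] bound the eigenvalue arguments of a product through the individual factors. For a positive definite factor the bound depends on its own condition number, which for a feeder Laplacian grows with the length of the feeder.

What is missing is the boundary between the stable and unstable cases. This paper finds it in terms of two ratios that need not grow with the network. The contributions are as follows.

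(i) The worst damping ratio and the exact region of guaranteed stability are determined (Proposition 1). Equal ratings, proportional weights and A-NAPC lie on the edges $\rho=1$ and $\kappa=1$ of this region.

(ii) Inside the region, transient amplification is bounded and the convergence time is determined up to factors that depend only on $\kappa,\rho$ (Proposition 2). For matched networks, the worst-case complex stability radius is computed exactly (Proposition 3).

(iii) Inside the region, relative asymmetry of the communication weights up to a small multiple of $1/N$ is always harmless. A large multiple of $1/N$ can destabilize even APC and A-NAPC (Proposition 4).

Exactness always refers to the worst case over a class. For an individual microgrid the conditions are sufficient.

Section II sets up the model, Section III contains the proofs, Section IV gives examples, and Section V concludes.

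## II. FORMULATION OF DROOP-FREE CONTROLLED MICROGRIDS

The model is that of [2], with local gains allowed.

*Assumption 1*: The power flow is lossless and linearized, filters are neglected, and each of the $N\ge2$ nodes has one DER. The electrical network is connected, with susceptances $\beta_{ij}\ge0$ and Laplacian $B$.

*Assumption 2*: The communication network is connected, with weights $W_{ij}=W_{ji}\ge0$ and Laplacian $L$. Departures from this assumption are stated where they occur.

### A. A Common Model for O-NAPC and A-NAPC

Let $C=\operatorname{diag}(c_i)$ and $H=\operatorname{diag}(h_i)$ contain the positive capacities and gains, and put $G=H^{-1}=\operatorname{diag}(g_i)$. With DER outputs $p_c$, constant uncontrollable injections $p_u$ and phase angles $\theta$,

$$p_c+p_u=B\theta,\qquad \dot\theta=-HLC^{-1}p_c .$$

O-NAPC is $H=hI$, A-NAPC is $H=hC^{-1}$, and APC is O-NAPC with $C=I$.

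The sharing error is $u=C^{-1}p_c-\gamma\mathbf 1$, where $\gamma=-\mathbf 1^Tp_u/\sum_i c_i$. It satisfies

$$\dot u=-Au,\qquad A=C^{-1}BHL,\qquad u\in\mathcal V=\{u:\mathbf 1^TCu=0\}. \tag{1}$$

The matrix $A$ annihilates $\mathbf 1$ and maps into $\mathcal V$. Its $N-1$ eigenvalues on $\mathcal V$ are called *effective*. The microgrid is *stable* if they all have positive real part, and *unstable* if one has negative real part. The *damping ratio* of $\lambda\ne0$ is $\operatorname{Re}\lambda/|\lambda|$.

With $v=HLu$, the eigenvalue equation becomes

$$Lu=Gv,\qquad Bv=\lambda Cu. \tag{2}$$

### B. Network Mismatch and Capacity Spread

For $\kappa,\rho\ge1$, let $\mathcal M(\kappa,\rho)$ be the class of microgrids, of all sizes, such that

$$\nu B\preceq L\preceq\nu\kappa B\ \text{ for some }\nu>0,\qquad \frac{\max_i c_ih_i}{\min_i c_ih_i}\le\rho .$$

If communication follows the lines, the first condition holds whenever the ratios $W_{ij}/\beta_{ij}$ lie within a factor $\kappa$ of each other. For O-NAPC, $\rho$ bounds the capacity ratio. For A-NAPC one may take $\rho=1$. Define

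$$a=\frac{\kappa+1}{2\sqrt\kappa},\qquad b=\frac{\rho+1}{2\sqrt\rho},\qquad \zeta=1-\tfrac12(a-1)(b-1).$$

For $P\succeq0$, write $\|x\|_P^2=x^*Px$. A complex matrix $\tilde P$ is an *$\varepsilon$-perturbation* of $P$ if

$$|x^*(\tilde P-P)y|\le\varepsilon\|x\|_P\|y\|_P\quad\text{for all }x,y\in\mathbb C^N .$$

Such a perturbation of a Laplacian still has zero row and column sums. For $0\le\varepsilon<1/12$, put

$$a_\varepsilon=\frac{a}{1-12\varepsilon},\qquad b_\varepsilon=\frac{b}{1-12\varepsilon},\qquad \zeta_\varepsilon=1-\tfrac12(a_\varepsilon-1)(b_\varepsilon-1).$$

Call $\varepsilon\in(0,1/12)$ *admissible* if $\zeta_\varepsilon>0$. When $\zeta>0$, an admissible $\varepsilon$ can be chosen from $\kappa$ and $\rho$ alone.

## III. THEORETICAL STABILITY PROOF AND STABILITY MARGIN ANALYSIS

### A. Theoretical Proof of the Exact Stability Region

Four lemmas lead to Proposition 1. **Lemmas 1** and **2** confine the eigenvalues by comparing $B$ with $L$, and $C$ with $G$. **Lemma 3** attains the bound with four nodes. **Lemma 4** allows local gains to be replaced by a common gain.

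● *Eigenvalue Analysis*: The first lemma combines two classical facts: the Kantorovich inequality, and the elliptical shape of the numerical range of a rank-one projection. Put $\Phi(z)=|z|+|z-1|$.

***Lemma 1***: Let $P,Q\succeq0$ satisfy $\nu P\preceq Q\preceq\nu\kappa P$ with $\nu>0$, and let $x,y\notin\ker P$. Then

$$z=\frac{(y^*Px)(x^*Qy)}{\|x\|_P^2\,\|y\|_Q^2}\quad\text{satisfies}\quad\Phi(z)\le\frac{\kappa+1}{2\sqrt\kappa}.$$

*Proof*: After factoring out the common kernel, changing basis and scaling, we may take $P=I$ and $\|x\|=1$. For any orthogonal projection $\Pi$, the Cauchy–Schwarz inequality gives

$$|\langle p,\Pi q\rangle|+|\langle p,(I-\Pi)q\rangle|\le\|p\|\,\|q\|. \tag{3}$$

Taking $\Pi=xx^*$, $p=y$ and $q=Qy$ yields $\Phi(z)\le\|y\|\|Qy\|/(y^*Qy)$. The Kantorovich inequality [7] bounds this quotient by $(\kappa+1)/(2\sqrt\kappa)$. **Q.E.D.**

The next lemma includes perturbations for later use. Proposition 1 needs only $\varepsilon=0$.

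***Lemma 2***: Consider a microgrid in $\mathcal M(\kappa,\rho)$ and $\varepsilon$-perturbations $\tilde B,\tilde L,\tilde C,\tilde G$ of its matrices, with $0\le\varepsilon<1/12$. Suppose that $u$ is nonconstant, $\tilde Lu=\tilde Gv$ and $\tilde Bv=\lambda\tilde Cu$. Then

$$\operatorname{Re}\lambda\ge\zeta_\varepsilon|\lambda|,\qquad |\lambda|\ge\frac{2R}{b_\varepsilon+1},\qquad\text{where }R=\frac{\|v\|_B^2}{\|v\|_G^2}\cdot\frac{\|u\|_L^2}{\|u\|_C^2}>0 .$$

*Proof*: Since $u^*\tilde Lu\ne0$, we have $v\ne0$. Since $\mathbf 1^T\tilde Gv=0$ and $\mathbf 1^T\tilde G\mathbf 1\ne0$, the vector $v$ is nonconstant. Hence $v^*\tilde Bv\neq0$, so $\lambda\ne0$.

Put $w=\lambda/R$. Multiplying each of the two equations by $u^*$ and by $v^*$ gives

$$\frac{(v^*\tilde Lu)(u^*\tilde Bv)}{\|u\|_L^2\|v\|_B^2}=w\,\frac{(v^*\tilde Gv)(u^*\tilde Cu)}{\|v\|_G^2\|u\|_C^2}, \tag{4}$$

$$\frac{(v^*\tilde Cu)(u^*\tilde Gv)}{\|u\|_C^2\|v\|_G^2}=\frac1w\,\frac{(v^*\tilde Bv)(u^*\tilde Lu)}{\|v\|_B^2\|u\|_L^2}. \tag{5}$$

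Let $\varepsilon_1=2\varepsilon+\varepsilon^2$, and let $z$ be the left side of (4) without tildes. Lemma 1 gives $\Phi(z)\le a$. The left side of (4) differs from $z$ by at most

$$\varepsilon_1\frac{\|v\|_L\|u\|_B}{\|v\|_B\|u\|_L}\le\varepsilon_1\sqrt\kappa\le2a\varepsilon_1 .$$

The right side differs from $w$ by at most $\varepsilon_1|w|\le\varepsilon_1\Phi(w)$. As $\Phi$ is 2-Lipschitz,

$$\Phi(w)\le a\,\frac{1+4\varepsilon_1}{1-2\varepsilon_1}\le a_\varepsilon .$$

The same argument applied to (5) gives $\Phi(1/w)\le b_\varepsilon$. With the triangle inequality, these two bounds read

$$0\le|w-1|+(|w|-1)\le a_\varepsilon-1,$$
$$0\le|w-1|-(|w|-1)\le(b_\varepsilon-1)|w| .$$

Multiplying them gives $2(|w|-\operatorname{Re}w)\le(a_\varepsilon-1)(b_\varepsilon-1)|w|$, which is the first claim. The second line and $|w-1|\ge1-|w|$ give $|w|\ge2/(b_\varepsilon+1)$. **Q.E.D.**

● *Extremal Microgrids*: For $\kappa,\rho>1$, put

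$$s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r=\frac{\sqrt\rho-1}{\sqrt\rho+1},\qquad m=(1-s^2)(1-r^2).$$

Then $a-1=2s^2/(1-s^2)$ and $b-1=2r^2/(1-r^2)$.

***Lemma 3***: For $\kappa,\rho>1$, the class $\mathcal M(\kappa,\rho)$ contains two four-node microgrids that have the eigenvalues $m(\zeta\pm\sqrt{\zeta^2-1})$ and satisfy $\kappa^{-1/2}B\preceq L\preceq\kappa^{1/2}B$. In the first, both networks are the same ring and $W_{ij}/\beta_{ij}=\kappa^{\pm1/2}$. In the second, both networks are paths.

*Proof*: Let

$$\hat B=\begin{bmatrix}1&-s\\-s&1\end{bmatrix},\quad \hat L=\begin{bmatrix}1&s\\s&1\end{bmatrix},\quad \hat C^{-1}=\begin{bmatrix}1+r&0\\0&1-r\end{bmatrix},\quad \hat H=\begin{bmatrix}1-r&0\\0&1+r\end{bmatrix}.$$

The eigenvalues of $\hat B^{-1}\hat L$ are $\kappa^{\pm1/2}$, and those of $\hat C\hat H$ are $\rho^{\pm1/2}$. The matrix $\hat A=\hat C^{-1}\hat B\hat H\hat L$ has determinant $m^2$ and trace $2m-4s^2r^2=2m\zeta$. It therefore has the stated eigenvalues.

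(*a*) *Ring.* Give lines 12 and 34 susceptance $(1+s)/2$, and lines 23 and 41 susceptance $(1-s)/2$. Exchange these two values to obtain the communication weights. Nodes 1, 2 take their capacities and gains from $\hat C,\hat H$, and nodes 3, 4 copy nodes 1, 2. On vectors $(x_1,x_2,-x_1,-x_2)$, the matrix $A$ acts as $\hat A$.

(*b*) *Paths.* Give weight $s^2$ to lines 12, 34 and to links 13, 24. Give weight $(1-s^2)/2$ to line 23 and link 23. Let $S=\operatorname{diag}(s,1)$. Nodes 1, 2 take $c_i$ from $S\hat CS$ and $g_i$ from $S\hat H^{-1}S$, and nodes 4, 3 copy nodes 1, 2.

On vectors $(x_1,x_2,-x_2,-x_1)$, the Laplacians act as $S\hat BS$ and $S\hat LS$, so $A$ acts as $S^{-1}\hat AS$. On the orthogonal complement, $B$ and $L$ coincide. **Q.E.D.**

***Lemma 4***: Partition the nodes into clusters, with indicator matrix $E$. Let $B_0,L_0$ be symmetric Laplacians whose connected components are the clusters, and let $B_1,L_1$ be any complex matrices. Then every eigenvalue of

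$$(E^TCE)^{-1}(E^TB_1E)(E^TGE)^{-1}(E^TL_1E)$$

is a limit, as $M\to\infty$, of eigenvalues of $C^{-1}BG^{-1}L$ with $B=MB_0+B_1$ and $L=ML_0+L_1$.

*Proof*: Complete $E$ to an invertible real matrix $[E\ \ F]$, and put $T=[E\ \ M^{-1/2}F]$. By (2), the eigenvalues are the zeros of

$$\det\begin{bmatrix}T^TLT&-T^TGT\\-\lambda T^TCT&T^TBT\end{bmatrix}.$$

We have $T^TBT\to\operatorname{diag}(E^TB_1E,\,F^TB_0F)$ and $T^TCT\to\operatorname{diag}(E^TCE,\,0)$, and likewise for $L$ and $G$. The matrices $F^TB_0F$ and $F^TL_0F$ are positive definite. The determinant thus converges coefficientwise to a nonzero multiple of the aggregated characteristic polynomial. Hurwitz's theorem on zeros of limits completes the proof. **Q.E.D.**

***Proposition 1***: Let $\kappa,\rho\ge1$.

(*a*) Every effective eigenvalue of every microgrid in $\mathcal M(\kappa,\rho)$ is nonzero, and the least damping ratio over the class is $\max\{\zeta,-1\}$. In particular, all these microgrids are stable if and only if

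$$(\sqrt\kappa-1)^2(\sqrt\rho-1)^2<8\sqrt{\kappa\rho}. \tag{6}$$

(*b*) The infimum of the damping ratio is unchanged if the class is restricted to O-NAPC with both networks trees. The same holds for O-NAPC with communication along the lines and $W_{ij}/\beta_{ij}\in[\kappa^{-1/2},\kappa^{1/2}]$. Both subclasses therefore contain unstable microgrids when $\zeta<0$.

*Proof*: A nonzero vector of $\mathcal V$ is nonconstant, so Lemma 2 with $\varepsilon=0$ gives the lower bound. If $\kappa=1$ or $\rho=1$, then $\zeta=1$ and nothing remains to be shown. Otherwise Lemma 3 attains the bound, which proves (*a*).

For (*b*), start from either microgrid of Lemma 3. Multiply each pair $(c_i,g_i)$ by a factor arbitrarily close to 1 so that $g_i=n_i/h$, with positive integers $n_i$ and $h$. Replace node $i$ by $n_i$ DERs of gain $h$ and capacity $c_i/n_i$. One of them keeps the old lines and links. Attach each of the others to it by a line and a link, both of weight $M$.

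The products of capacity and gain are unchanged, and $\kappa^{-1/2}B\preceq L\preceq\kappa^{1/2}B$ still holds. Trees remain trees, and the new edges have $W_{ij}/\beta_{ij}=1$. By Lemma 4, these O-NAPC microgrids have eigenvalues arbitrarily close to those of Lemma 3. **Q.E.D.**

Proposition 1 also gives a rule for sparse design. For every $B$ and every $d>1$, the theorem of [8] provides a Laplacian $L$ with at most $\lceil d(N-1)\rceil$ links and $\kappa=(\sqrt d+1)^2/(\sqrt d-1)^2$. For this $\kappa$,

$$\zeta=\frac{d-b}{d-1}.$$

Thus, for any $d>b$, one communication network with that many links stabilizes O-NAPC for all capacities with ratio at most $\rho$.

### B. Stability Margin Analysis

● *Margin and Transient Response*: The matrix $A$ is generally not normal, so its eigenvalues alone do not bound the transient response. Let $\mu_B$ and $\mu_L$ be the smallest nonzero eigenvalues of $HB$ and $C^{-1}L$, and put $\mu=\mu_B\mu_L$. In the next proposition, operator norms are taken on $(\mathcal V,\|\cdot\|_C)$.

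***Proposition 2***: Let $\zeta>0$ and let $\varepsilon$ be admissible. In every microgrid of $\mathcal M(\kappa,\rho)$, the effective eigenvalues satisfy $\operatorname{Re}\lambda\ge2\zeta\mu/(b+1)$. Moreover, with $\sigma=2\zeta_\varepsilon\mu/(b_\varepsilon+1)$,

$$\|e^{-tA}\|\le\frac{9}{\varepsilon\zeta_\varepsilon}\,e^{-\sigma t}\quad(t\ge0),\qquad \int_0^\infty\|e^{-tA}\|\,dt\ge\frac1{\kappa\rho\mu}.$$

Hence the convergence time, measured by this integral, equals $1/\mu$ up to factors depending only on $\kappa$ and $\rho$.

*Proof*: For nonzero $u\in\mathcal V$ and $v=HLu$, we have $\mathbf 1^TCu=\mathbf 1^TGv=0$, so $R\ge\mu$. Lemma 2 gives the eigenvalue bound.

(*a*) *Upper bound.* Suppose that $\lambda\ne0$ and that $q=(A-\lambda)u/\lambda$ satisfies $\|q\|_C\le\varepsilon\|u\|_C$. Then

$$\tilde C=C+Cq\,u^*C/\|u\|_C^2$$

is an $\varepsilon$-perturbation of $C$, and $Bv=\lambda\tilde Cu$. By Lemma 2, $\lambda$ lies in

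$$\mathcal K=\{\operatorname{Re}\lambda\ge\zeta_\varepsilon|\lambda|,\ \operatorname{Re}\lambda\ge\sigma\}.$$

Therefore $\|(A-\lambda)^{-1}\|\le1/(\varepsilon|\lambda|)$ outside $\mathcal K$ and, by continuity, on its boundary. For each contour $\Gamma$ below, Cauchy's formula gives

$$\|e^{-tA}\|\le\frac1{2\pi\varepsilon}\int_\Gamma e^{-t\operatorname{Re}\lambda}\,\frac{|d\lambda|}{|\lambda|}.$$

If $\sigma t\ge1$, take $\Gamma=\partial\mathcal K$. The vertical segment contributes at most $2e^{-\sigma t}/\zeta_\varepsilon$ to the integral, and the two rays at most $2e^{-\sigma t}$.

If $0<\sigma t<1$, take the boundary of the union of the sector $\operatorname{Re}\lambda\ge\zeta_\varepsilon|\lambda|$ and the disc $|\lambda|\le1/t$. The arc contributes at most $2\pi e$, and the rays at most $2/\zeta_\varepsilon$. Since $e+1/\pi<9/e$, the stated bound holds in both cases.

(*b*) *Lower bound.* Rescaling $L$ or $C$ multiplies $A$ and $\mu$ by the same factor. We may therefore assume $B\preceq L\preceq\kappa B$ and $G\preceq C\preceq\rho G$. The min–max principle then gives $\mu_L\ge\mu_B/\rho$.

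Choose $v\neq0$ with $Bv=\mu_BGv$, and $u\in\mathcal V$ with $Lu=Gv$. Since $\|u\|_L^2=u^*Gv\le\|u\|_C\|v\|_G$,

$$\|v\|_G^4=|v^*Lu|^2\le\|v\|_L^2\|u\|_L^2\le\kappa\mu_B\|v\|_G^3\|u\|_C .$$

Hence $\|Au\|_C\le\mu_B\|v\|_G\le\kappa\mu_B^2\|u\|_C\le\kappa\rho\mu\|u\|_C$. The claim follows from $A^{-1}=\int_0^\infty e^{-tA}dt$. **Q.E.D.**

● *The Vulnerability Analysis*: The matched design $L=B$ is stable for all capacities. The next result gives the largest perturbation size that it is guaranteed to survive. Complex link gains represent the frequency response of unmodeled link dynamics.

***Proposition 3***: Let $\delta_*=2/\sqrt{b+3}$.

(*a*) Let $\max_i c_ih_i/\min_i c_ih_i\le\rho$ and $\delta<\delta_*$. Then (1) is stable when $L$ is replaced by any $\delta$-perturbation $\tilde L$ of $B$. It is also exponentially stable for every real, measurable $\tilde L(t)$ that is a $\delta$-perturbation of $B$ at each time.

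(*b*) Let $\rho>1$ and $\delta>\delta_*$. Some O-NAPC microgrid with $L=B$ and capacity ratio $\rho$ becomes unstable when its link weights are multiplied by suitable complex numbers within $\delta$ of 1.

*Proof*: (*a*) The system is stable at $\tilde L=B$. By continuity along the segment from $B$ to $\tilde L$, it suffices to exclude effective eigenvalues on the imaginary axis. Let $\lambda$ be one, with vectors $u,v$. Since $\delta<1$, the opening argument of Lemma 2 shows that $v$ is nonconstant and $\lambda\ne0$.

Work modulo constants, with $\langle x,y\rangle=x^*By$. Define $y$ by $By=\tilde Lu=Gv$. Then $\|y-u\|_B\le\delta\|u\|_B$, so

$$\operatorname{Re}\langle u,y\rangle\ge\tfrac12\big(\|y\|_B^2+(1-\delta^2)\|u\|_B^2\big)\ge\sqrt{1-\delta^2}\,\|u\|_B\|y\|_B .$$

Put

$$\alpha=\frac{\langle u,v\rangle\langle v,y\rangle}{\|v\|_B^2}=\lambda\frac{\|u\|_C^2\|v\|_G^2}{\|v\|_B^2},\qquad z=\frac{\langle u,y\rangle}{\alpha}=\frac{(v^*Cu)(u^*Gv)}{\|u\|_C^2\|v\|_G^2}.$$

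Write $k=\Phi(z)$ and $q=|z-1|$. Lemma 1 gives $1\le k\le b$. Inequality (3), with the projection onto $v$, gives $|\alpha|(1+q)\le\|u\|_B\|y\|_B$. As $\alpha$ is purely imaginary,

$$\sqrt{1-\delta^2}\le\frac{|\operatorname{Im}z|}{1+q}. \tag{7}$$

Heron's formula for the triangle with vertices $0,1,z$ reads

$$4(\operatorname{Im}z)^2=(k-1)(k+1)(1+k-2q)(1-k+2q).$$

The numbers $(k+1)(1+k-2q)$ and $(k+3)(1-k+2q)$ have sum $4(1+q)$, so their product is at most $4(1+q)^2$. Thus (7) implies

$$1-\delta^2\le\frac{k-1}{k+3}\le\frac{b-1}{b+3}=1-\delta_*^2,$$

a contradiction.

The $\delta$-perturbations of $B$ are exactly the matrices $B+B^{1/2}\Delta B^{1/2}$ with $\|\Delta\|_2\le\delta$. By [9], [10], if $F,P,Q$ are real and $F+P\Delta Q$ is Hurwitz for all complex $\|\Delta\|_2\le\delta$, then these matrices share a strict quadratic Lyapunov function. This proves the time-varying statement.

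(*b*) Take $B,C,H$ from the ring of Lemma 3, now choosing $s\in(0,1)$ so that $2s^2=m$. Starting from $L=B$, multiply links 12, 34 by $l_1$ and links 23, 41 by $l_2$. In the basis $(1,-1),(1,1)$ of the two-dimensional invariant subspace, $A$ acts as $X\operatorname{diag}(l_1,l_2)$, where

$$X=\begin{bmatrix}(1+s)^2-r^2(1-s^2)&-2sr(1-s)\\2sr(1+s)&(1-s)^2-r^2(1-s^2)\end{bmatrix}.$$

The matrix $Y=mX^{-1}$ has trace 4, determinant 1, and $Y_{12}Y_{21}=1-b$. Put $\omega=\sqrt{1-\delta_*^2}>0$. Then $\mathrm im\omega$ is an eigenvalue of $X\operatorname{diag}(l_1,l_2)$ exactly when $Z+\operatorname{diag}(l_1-1,l_2-1)$ is singular, where

$$Z=\begin{bmatrix}1-\mathrm i\omega Y_{11}&\omega\sqrt{b-1}\\ \omega\sqrt{b-1}&1-\mathrm i\omega Y_{22}\end{bmatrix}.$$

Here $\det Z=\delta_*^2-4\mathrm i\omega$ and $\|Z\|_F^2=2+(4b+10)\omega^2$. Therefore

$$\delta_*^4-\|Z\|_F^2\,\delta_*^2+|\det Z|^2=\omega^2\big(16-4\delta_*^2(b+3)\big)=0,$$

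so $\delta_*$ is a singular value of $Z$. Since $Z=Z^T$, the Takagi factorization [7] gives $x\ne0$ with $Zx=\delta_*\bar x$. Set $l_j=1-\delta_*\bar x_j/x_j$, or $l_j=1$ if $x_j=0$. This produces the eigenvalue $\mathrm im\omega$.

Multiplying both $l_j$ by $e^{\mathrm i\psi}$, with $\psi>0$ small, gives this eigenvalue a negative real part and keeps $|l_j-1|<\delta$. The node splitting in the proof of Proposition 1, with Lemma 4, then yields an O-NAPC example. **Q.E.D.**

### C. Asymmetric Communication

Suppose now that node $i$ uses the weight $W_{ij}(1+\eta_{ij})$ for neighbor $j$, where the real numbers $\eta_{ij}$ and $\eta_{ji}$ may differ. This creates a circulating flow on the communication network. **Lemma 5** bounds its effect for arbitrary nominal weights. The estimate is in the spirit of Wente's inequality [11], and its proof uses the standard Caccioppoli test function.

Orient each link $e=(i,j)$, and write $\nabla x_e=x_i-x_j$ and $[x]_e=(x_i+x_j)/2$. A *circulation* is an edge function $J$ with $\sum_eJ_e\nabla y_e=0$ for all $y$.

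***Lemma 5***: Let $\pi$ be a node function and $\chi$ an edge function such that $J_e=W_e(\nabla\pi_e+\chi_e)$ is a circulation. Then

$$\Big|\sum_eJ_e\,[\bar x]_e\nabla y_e\Big|\le\tfrac54(N-1)\max_e|\chi_e|\;\|x\|_L\|y\|_L .$$

*Proof*: For $e=(i,j)$, let $\phi^e$ be the potential of a unit current from $i$ to $j$, with conductances $W$. Let $R_e=\phi^e_i-\phi^e_j$ be the effective resistance. The circulation condition forces $\pi=-\sum_eW_e\chi_e\phi^e$ up to a constant. Hence

$$J=\sum_eW_e\chi_eJ^e,\qquad J^e_f=\mathbb 1_{f=e}-W_f\nabla\phi^e_f,$$

and each $J^e$ is a circulation. Foster's theorem [12] states that $\sum_eW_eR_e=N-1$. It therefore suffices to bound the form of $J^e$ by $\frac54R_e\|x\|_L\|y\|_L$.

That form does not change when a constant is added to $x$, so assume $[x]_e=0$. By the Cauchy–Schwarz inequality its modulus is at most $I\|y\|_L$, where $\phi=\phi^e$ and

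$$I^2=\sum_fW_f(\nabla\phi_f)^2\,|[x]_f|^2 .$$

Normalize $\phi_i=-\phi_j=R_e/2$. The maximum principle gives $|\phi|\le R_e/2$. Testing the equation for $\phi$ against $\phi|x|^2$ gives

$$\sum_fW_f\nabla\phi_f\,\nabla(\phi|x|^2)_f=\tfrac14R_e|x_i-x_j|^2\le\tfrac14R_e^2\|x\|_L^2 .$$

On each edge,

$$\nabla(\phi|x|^2)=\nabla\phi\,[\,|x|^2]+2[\phi]\operatorname{Re}([\bar x]\nabla x),\qquad [\,|x|^2]\ge|[x]|^2 .$$

Thus $I^2\le\frac14R_e^2\|x\|_L^2+R_eI\|x\|_L$, so $I\le\frac{1+\sqrt2}{2}R_e\|x\|_L\le\frac54R_e\|x\|_L$. **Q.E.D.**

***Proposition 4***:

(*a*) Let $\zeta>0$ and let $\varepsilon$ be admissible. Every $N$-node microgrid in $\mathcal M(\kappa,\rho)$ remains stable if all $|\eta_{ij}|\le\varepsilon/(4N)$.

(*b*) There is an absolute constant $K$ such that, for every sufficiently large $N$, some $N$-node weighted ring with $L=B$, equal capacities and equal gains is made unstable by errors $|\eta_{ij}|\le K/N$. On this ring APC, O-NAPC and A-NAPC coincide up to a scalar gain.

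*Proof*: (*a*) Put $\eta=\varepsilon/(4N)$, so $N\eta<1/48$. Let $\vec L$ be the directed Laplacian. By the Markov chain tree theorem [12], it has a left null vector $\pi$ whose entry $\pi_i$ is the total weight of the spanning trees oriented toward $i$. Divide $\pi$ by the total spanning tree weight of $W$. Then

$$(1-\eta)^{N-1}\le\pi_i\le(1+\eta)^{N-1},$$

so $\pi_i$ and $\pi_i(1+\eta_{ij})$ are both within $1.1N\eta$ of 1.

Put $\tilde L=\operatorname{diag}(\pi)\vec L$ and $\tilde G=\operatorname{diag}(\pi)G$. Then $H\vec L=\tilde G^{-1}\tilde L$, and $\tilde G$ is an $\varepsilon$-perturbation of $G$. With $\tilde W_{ij}=\pi_iW_{ij}(1+\eta_{ij})$ and $J_e=\tilde W_{ij}-\tilde W_{ji}$,

$$x^*\tilde Ly=\sum_{e=(i,j)}\frac{\tilde W_{ij}+\tilde W_{ji}}2\,\nabla\bar x_e\nabla y_e+\sum_eJ_e[\bar x]_e\nabla y_e .$$

The first sum is a $1.1N\eta$-perturbation of $L$. Since $\pi^T\vec L=0$, the flow $J$ is a circulation. It has the form required by Lemma 5, with $|\chi_e|=|\pi_i\eta_{ij}-\pi_j\eta_{ji}|\le2.1\eta$.

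As $1.1+\frac54\cdot2.1<4$, the matrix $\tilde L$ is an $\varepsilon$-perturbation of $L$. Lemma 2 gives stability.

(*b*) Fix one ring from Lemma 3 with $\zeta<0$. Divide a circle into four consecutive half-open arcs of lengths $c_1,\dots,c_4$, so that each junction corresponds to a line of this ring. Choose a positive Lipschitz function $g$ on the circle whose integral over arc $k$ is $g_k$, and whose value at each junction is the ratio $W/\beta$ of the corresponding line.

Place $N$ nodes $x_i$ on the circle at equal spacing $\ell=(c_1+\dots+c_4)/N$. Give node $i$ capacity $\ell$ and inverse gain $\ell g(x_i)$. Join consecutive nodes by lines. A line between different arcs takes its susceptance from the four-node ring, and all other lines have susceptance $M$. Give line $ij$ the communication weight $\beta_{ij}g(\xi_{ij})$, where $\xi_{ij}$ is the junction for a line between different arcs and the midpoint otherwise.

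Take the arcs as clusters. As $N\to\infty$, the aggregated system of Lemma 4 converges to the unstable four-node ring. So for every large $N$, the $N$-node system is unstable once $M$ is large.

In this system, node $i$ applies the coefficient $\beta_{ij}g(\xi_{ij})/(\ell g(x_i))$ to $u_i-u_j$. These are exactly the dynamics with common gain $1/\ell$, nominal weights $\beta_{ij}$ and

$$1+\eta_{ij}=g(\xi_{ij})/g(x_i).$$

Since $g$ is fixed, positive and Lipschitz, $|\eta_{ij}|\le K/N$. **Q.E.D.**

## IV. CASE STUDY

### A. A Six-Node Radial Microgrid

Nodes 1–4 have capacity 1, and nodes 5, 6 have capacity $\rho\ge1$. The lines are 15, 25, 36, 46, 56, and the links are 16, 26, 35, 45, 56. All weights and gains equal 1, so this is an O-NAPC microgrid. On vectors $(x,x,-x,-x,y,-y)$, the matrices act as

$$B=\begin{bmatrix}1&-1\\-2&4\end{bmatrix},\qquad L=\begin{bmatrix}1&1\\2&4\end{bmatrix},\qquad A=\begin{bmatrix}-1&-3\\6/\rho&14/\rho\end{bmatrix}.$$

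On the orthogonal complement $B=L$, and the effective eigenvalues there are $1$, $1$ and $3+6/\rho$. The displayed block of $A$ has determinant $4/\rho$ and trace $14/\rho-1$. The microgrid is therefore stable exactly when $\rho<14$.

Here $\kappa=(3+2\sqrt2)^2$, so condition (6) reads $\rho<7+4\sqrt3\approx13.93$. The general bound is within 0.6% of the true threshold.

For $\rho>14$, this example contradicts Proposition 1 of [2]. The gap is in the proof of Lemma 1 there. The negative eigenvalues constructed for successive matrix powers may tend to zero, which is consistent with the Perron–Frobenius limit.

### B. Size of the Guaranteed Region

For $\rho>1$, condition (6) is equivalent to $\kappa<(\sqrt b+1)^2/(\sqrt b-1)^2$. Table I evaluates this bound and the radius $\delta_*$. Its first two columns use the capacities of the two hardware-in-the-loop cases of [2].

TABLE I: GUARANTEES FOR O-NAPC AT ANY NETWORK SIZE (ROUNDED DOWN)

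| Capacity ratio $\rho$ | 1.85/1.15 | 7.67/1.11 | 21 | 100 |
|---|---|---|---|---|
| Tolerated mismatch $\kappa$ | 20,000 | 96 | 21 | 6.7 |
| Radius $\delta_*$ at $L=B$ | 0.99 | 0.94 | 0.86 | 0.70 |

The region is large at these capacity ratios, which is consistent with the stable behavior reported in [2].

## V. CONCLUSION

For the linearized lossless model with symmetric networks, inequality (6) describes exactly which combinations of network mismatch and capacity spread guarantee stable droop-free power sharing. Inside this region, the bounds on damping and transient amplification do not deteriorate with size. The worst-case tolerance to asymmetric weights does deteriorate, at the rate $1/N$.

Two questions remain open. The radial extremal examples use a communication tree different from the feeder, so the region may be larger when the two trees coincide. Also, $\delta_*$ is shown to be sharp for complex link gains, but is only shown to be sufficient for real time-varying weights.

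## APPENDIX: ADAPTABILITY TO COMMUNICATION DELAYS

Consider a microgrid in $\mathcal M(\kappa,\rho)$ with $\zeta>0$, and let $\varepsilon$ be admissible. Suppose that both ends of link $e=(i,j)$ use the difference $u_i-u_j$ with a constant delay $\tau_e\le\tau$. Let $\bar\mu$ be the product of the largest eigenvalues of $HB$ and $C^{-1}L$. Then the microgrid is stable if

$$\tau\le\frac{\varepsilon}{\sqrt\kappa\,\bar\mu}.$$

Indeed, let $p$ be a characteristic root on $\mathcal V$ with $\operatorname{Re}p\ge0$. Then $-p$ is an effective eigenvalue for the Laplacian $\tilde L$ with weights $W_e\exp(-p\tau_e)$. Since $\tilde L=L^{1/2}UL^{1/2}$ with $\|U\|_2\le1$,

$$|p|\le\|C^{-1/2}B^{1/2}\|_2\,\|B^{1/2}H^{1/2}\|_2\,\|H^{1/2}L^{1/2}\|_2\,\|L^{1/2}C^{-1/2}\|_2\le\sqrt\kappa\,\bar\mu .$$

Hence $|\exp(-p\tau_e)-1|\le|p|\tau\le\varepsilon$, so $\tilde L$ is an $\varepsilon$-perturbation of $L$. Lemma 2 gives $\operatorname{Re}(-p)>0$, a contradiction.
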